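# Tight Bounds on Randomization in Hypothesis Selection with Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ hypotheses, $m$ possible observations, their conditional probabilities, and an error bound for each hypothesis, we want a rule that selects a set of hypotheses of minimum worst-case expected weight. Bergkvist, Damaschke and Lüthi solved this problem by a linear program. They found optimal solutions with at most $\min\{2n,m+n-1\}$ fractional variables and asked for the exact worst-case number. We show that this number is $n+r-1$ for probability matrices of rank $r$, except for $n=r=2$, where it is 2. We then extend the bound to nearly optimal rules. If the optimum may be exceeded by a factor $\rho\ge1$, then $n+\lceil\min\{m,n\}/\rho\rceil-1$ fractional variables suffice. If it may be exceeded by $\delta$ times the largest weight, with $0\le\delta<1$, then $n+\lceil(1-\delta)m\rceil-1$ suffice. Both bounds are exact in the worst case for $m<n$, and the first is within one of the truth for all $m,n$. Finally, every matrix game reduces to the selection problem in a linear number of arithmetic operations.

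**Keywords:** probabilistic inference, confidence sets, linear programming, rounding, matrix games

## 1. Introduction

One of the hypotheses $H_1,\dots,H_n$, the *target*, is true, and it produces one of the observations $O_1,\dots,O_m$. We know the matrix $P$ of conditional probabilities $p_{kj}=\Pr(O_k\mid H_j)$. After seeing the observation we select some hypotheses for further examination, paying a weight $w_j>0$ for $H_j$. If $H_j$ is the target, it may be missed with probability at most $\varepsilon_j$. The expected weight of the selection, under the worst target, should be as small as possible.

Bergkvist et al. (2006) studied this problem with a view to diagnosis and protein structure prediction. They solved it by a linear program with one variable for each pair $(O_k,H_j)$. A variable strictly between 0 and 1 is *fractional*: it leaves a decision to chance, which a user would rather avoid. Their Theorems 8 and 9 give optimal solutions with at most $2n$ and at most $m+n-1$ fractional variables, respectively. For the worst-case number $f(m,n)$ they had the lower bound $n$, and they left its exact value open. They also asked whether the special form of the program permits a faster algorithm.

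Let $r$ be the rank of $P$ and let $W=\max_jw_j$. We prove the following.

- The worst-case number of fractional variables needed by an optimal solution is exactly $n+r-1$, unless $n=r=2$. Consequently $f(m,n)=n+\min\{m,n\}-1$ for $n\ne2$, and $f(m,2)=2$ (Section 3).

- For every $\rho\ge1$, one can come within a factor $\rho$ of the optimum with at most $n+\lceil\min\{m,n\}/\rho\rceil-1$ fractional variables. In the worst case this is exact for $m<n$ and at most one too large otherwise (Section 4).

- For $0\le\delta<1$, one can come within an additive $\delta W$ of the optimum with at most $n+\lceil(1-\delta)m\rceil-1$ fractional variables. This too is exact for $m<n$. A single fractional variable per hypothesis suffices at a loss of $(1-1/r)W$ (Section 4).

- An arbitrary $M\times N$ matrix game can be written as an instance with $O(M)$ observations, $2N+1$ hypotheses, unit weights, and any fixed common error bound in $(0,1)$. Thus an exact algorithm for this problem also solves general matrix games of comparable size (Section 5).

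In statistical terms, we are looking for confidence sets of minimax expected size. Evans et al. (2005) characterized such sets by duality, and Bryan et al. (2007) and Schafer and Stark (2009) approximated them by solving games. When a prior is given, the problem separates into one threshold rule per hypothesis; see Proposition 4 of Bergkvist et al. (2006) and Sadinle et al. (2019). We know of no later improvement of the bounds on $f(m,n)$.

Some of our tools have well-known relatives. Counting dimensions in a product of polytopes is the usual way to prove the Shapley–Folkman lemma (Starr, 1969). Rounding fractional variables by assigning them to distinct constraints comes from the scheduling algorithm of Lenstra et al. (1990). Shchepin and Vakhania (2005) improved its ratio from 2 to $2-1/m$ on $m$ machines, which parallels our constant $1-1/r$. For identical machines, Braun and Schmidt (2003) gave a trade-off between makespan and the number of preemptions. Our trade-offs come from applying Markov's inequality to a random vertex of a relaxed polytope.

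## 2. Strategies and Their Excess

We work with the probability $y_{kj}$ of *selecting* $H_j$ upon observing $O_k$. Put $c_j=1-\varepsilon_j$, where $0\le\varepsilon_j\le1$.

**Definition 1** *A* strategy *is a matrix $Y=(y_{kj})\in[0,1]^{m\times n}$. It is* feasible *if*
$$\sum_{k=1}^m p_{kj}y_{kj}\ge c_j\qquad\text{for all }j.\tag{1}$$
*The* load *of row $k$, the* size for target *$H_i$, and the* size *of $Y$ are, respectively,*
$$y_k=\sum_{j=1}^n w_jy_{kj},\qquad s_i(Y)=\sum_{k=1}^m p_{ki}y_k,\qquad s(Y)=\max_i s_i(Y).$$
*A feasible strategy is* optimal *if it has the minimum size $s^*$. If column $j$ of $Y$ has $\varphi_j$ fractional entries, the* excess *of $Y$ is $\operatorname{ex}(Y)=\sum_j\max\{\varphi_j-1,0\}$.*

**Comments:**

(1) Bergkvist et al. use the variables $x_{kj}=1-y_{kj}$ and maximize the *exclusiveness*, which equals $\sum_jw_j-s(Y)$. The two formulations have the same optimal strategies, fractional positions and additive losses. Our approximation factors refer to the size.

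(2) A strategy has at most $n+\operatorname{ex}(Y)$ fractional entries. We will therefore bound the excess.

(3) Loads and the functions $s_i$ are linear, and we use them for arbitrary real matrices. Since every column of $P$ sums to 1, raising each load by at most some amount raises the size by at most that amount.

Let $K$ be the polytope of strategies that satisfy (1) with equality and have $y_{kj}=0$ whenever $p_{kj}=0$. It is a product of $n$ polytopes, one for each column. Every feasible strategy can be lowered entrywise to a member of $K$, so $K$ contains an optimal strategy.

For $Y\in K$, let $V(Y)$ be the space of matrices $\Delta$ that vanish outside the fractional positions of $Y$ and satisfy $\sum_kp_{kj}\Delta_{kj}=0$ for all $j$. The smallest face of $K$ containing $Y$ is $F(Y)=K\cap(Y+V(Y))$. Each column with a fractional entry contributes one nontrivial equation, and hence
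$$\dim F(Y)=\dim V(Y)=\operatorname{ex}(Y).\tag{2}$$

Call $Y\in K$ *reduced* if no nonzero $\Delta\in V(Y)$ has $s_i(\Delta)\le0$ for all $i$. Let $B(Y)$ be the bipartite graph on rows and columns whose edges are the fractional positions, with isolated vertices omitted. That this graph can be made cycle-free is Theorem 9 of Bergkvist et al. We need this property together with a rank bound.

**Lemma 2** *There is a reduced optimal strategy. If $Y$ is reduced, then $B(Y)$ is a forest, and the numbers $t_C$ of rows in its components $C$ satisfy*
$$\sum_C(t_C-1)=\operatorname{ex}(Y)\le r-1.$$

**Proof** Start from an optimal $Y\in K$. If it is not reduced, move in a violating direction $\Delta$ until another entry reaches 0 or 1. The strategy stays optimal and in $K$. At most $mn$ such steps are possible.

Now let $Y$ be reduced. The linear map $\Delta\mapsto(s_1(\Delta),\dots,s_n(\Delta))$ is injective on $V(Y)$, and its image misses $(-1,\dots,-1)$. The image lies in the row space of $P$. That space has dimension $r$ and contains $(-1,\dots,-1)$, because the rows of $P$ add up to $(1,\dots,1)$. Thus $\dim V(Y)\le r-1$.

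Consider a component with $t$ rows, $b$ columns and $e$ edges. The members of $V(Y)$ supported on it form a space of dimension $e-b$. Map each of them to its $t$ loads. Since $Y$ is reduced, this map is also injective and misses $(-1,\dots,-1)$. Hence $e-b\le t-1$. Connectedness gives the reverse inequality. So the component is a tree and contributes $t-1$ to the excess. ■

For rational data this proof is a polynomial-time procedure, since a violating direction can be found by linear programming.

## 3. The Exact Number of Fractional Variables

For $1\le r\le\min\{m,n\}$, let $f(m,n,r)$ be the least number such that every $m\times n$ instance of rank $r$ has an optimal strategy with at most that many fractional entries. Thus $f(m,n)=\max_rf(m,n,r)$.

In lower bounds we may use fewer than $m$ rows. Appending zero rows changes neither the rank nor the number of fractional entries needed.

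The following *star instances* will be used twice. Let $t<n$ and $0<\alpha,\beta<1$. There are $t$ rows, and all weights are 1. Column $n$ of $P$ has all entries $1/t$, and $c_n=\alpha$. Every other column is a unit vector. The $k$th unit vector occurs $n_k\ge1$ times, and each of its copies has $c_j=\beta/n_k$. The rank is $t$. Every feasible strategy satisfies
$$s(Y)=\max_ky_k,\qquad y_k\ge\beta+y_{kn},\qquad\sum_{k=1}^ty_{kn}\ge t\alpha.\tag{3}$$
It follows that $s^*=\alpha+\beta$. The only optimal strategy has $y_{kn}=\alpha$ for all $k$, and a single nonzero entry $c_j$ in each column $j<n$.

**Theorem 3** *We have $f(m,n,r)=n+r-1$, with the sole exception $f(m,2,2)=2$. All these values are attained with unit weights. In particular,*
$$f(m,n)=\begin{cases}n+\min\{m,n\}-1&\text{if }n\ne2,\\ 2&\text{if }n=2.\end{cases}$$

**Proof** *Upper bounds.* Lemma 2 gives $n+r-1$. For $n=2$ and $Y\in K$ we have
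$$s_1(Y)=w_1c_1+w_2\sum_kp_{k1}y_{k2},\qquad s_2(Y)=w_2c_2+w_1\sum_kp_{k2}y_{k1}.$$
These functions depend on different columns of $Y$, so some vertex of the product $K$ minimizes both. By (2), it has excess 0.

*Lower bound for $r<n$.* The optimal strategy of a star instance with $t=r$ has $n-1+r$ fractional entries.

*Lower bound for $r=n\le2$.* Take the identity matrix, unit weights and $c_j=1/2$. Every optimal strategy has all $n$ diagonal entries equal to $1/2$.

*Lower bound for $r=n\ge3$.* We use unit weights and read indices modulo $n$. Choose $0<\eta<1/3$ and put $a=(1-\eta)/2$, so that $a>\eta$. Let
$$p_{jj}=p_{j+1,j}=a,\qquad p_{j+2,j}=\eta,$$
with all other entries zero. This circulant matrix is doubly stochastic. Its eigenvalues are the values of $a+az+\eta z^2$ at the $n$th roots of unity. The polynomial does not vanish at $\pm1$, and any nonreal root has squared modulus $a/\eta>1$. Hence $P$ is invertible.

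Choose $\alpha\in(0,1)$ with $\alpha\ne1/2$, put $\kappa=\min\{\alpha,1-\alpha\}$, and choose $0<\theta<\kappa$. Let $\theta_1=\theta$, $\theta_2=-\theta$, and $\theta_k=0$ for the other $k$. Define $Y^0$ by
$$y^0_{kk}=\alpha+\theta_k,\qquad y^0_{k,k-1}=\alpha-\theta_k,$$
and zeros elsewhere. Its $2n$ nonzero positions form a cycle. Choose the $c_j$ so that $Y^0$ satisfies (1) with equality. Then $\sum_jc_j=2a\alpha n$. All loads of $Y^0$ equal $2\alpha$, so $s(Y^0)=2\alpha$.

In any feasible $Y$, column $j$ sums to at least $c_j/a$. Equality requires that the column vanish outside rows $j$ and $j+1$. As $P$ is doubly stochastic,
$$s(Y)\ge\frac1n\sum_is_i(Y)=\frac1n\sum_{k,j}y_{kj}\ge\frac1{an}\sum_jc_j=2\alpha.$$
So $Y^0$ is optimal, and every optimal $Y$ gives equality throughout. Such a $Y$ is supported on the cycle and has the same column sums as $Y^0$. It also has $s_i(Y)=2\alpha=s_i(Y^0)$ for all $i$. Since $P$ is invertible, it has the same row sums as $Y^0$. Therefore, for some real $\lambda$,
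$$y_{kk}=\alpha+(\theta_k+\lambda),\qquad y_{k,k-1}=\alpha-(\theta_k+\lambda)\qquad\text{for all }k.$$

These entries lie in $[0,1]$, so $|\theta_k+\lambda|\le\kappa$ for all $k$. If the inequality is strict, both entries in row $k$ are fractional. If it is an equality, exactly one is fractional, because $\alpha\ne1/2$. Now $\theta_k+\lambda=\kappa$ is possible only for $k=1$, and $\theta_k+\lambda=-\kappa$ only for $k=2$. The two cannot hold together, since $\theta<\kappa$. Thus at least $2n-1$ entries are fractional. ■

**Example 1** *Take $n=3$, $\eta=0.2$, $\alpha=0.9$ and $\theta=0.05$. The error bounds are $0.24$, $0.3$ and $0.3$. The matrix $P$ and its optimal strategies are*
$$P=\begin{bmatrix}0.4&0.2&0.4\\0.4&0.4&0.2\\0.2&0.4&0.4\end{bmatrix},\qquad Y=\begin{bmatrix}0.95+\lambda&0&0.85-\lambda\\0.95-\lambda&0.85+\lambda&0\\0&0.9-\lambda&0.9+\lambda\end{bmatrix},$$
*where $|\lambda|\le0.05$. At least five entries are fractional for every such $\lambda$.*

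Theorem 3 does not depend on large error bounds. In the circulant instances, all $\varepsilon_j$ tend to $1-\alpha$ as $\eta,\theta\to0$. In a star instance, we may instead give each copy of the $k$th unit vector the weight $1/n_k$ and $c_j=\beta$. Then (3) and the count of fractional entries remain valid, and $\alpha=\beta=1-\varepsilon$ yields any common error bound $\varepsilon\in(0,1)$.

## 4. Structural Properties of Nearly Optimal Strategies

By Theorem 3, any further saving in the worst case must be paid for with a larger size. This section bounds the price. The error bounds are never relaxed. We begin with a statement about arbitrary polytopes.

**Lemma 4** *Let $Q$ be a polytope, $z\in Q$, and $\rho\ge1$. Let $g_1,\dots,g_t$, with $t\ge1$, be affine functions that are nonnegative on $Q$. Then some face of $Q$ of dimension at most $\lceil t/\rho\rceil-1$ contains a point $z'$ with $g_i(z')\le\rho g_i(z)$ for all $i$.*

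**Proof** For each nonempty face $G$ of $Q$, define
$$\eta(G)=\min_{v\in G}\max_i\bigl(g_i(v)-\rho g_i(z)\bigr).$$
Choose $\eta>0$ smaller than every positive $\eta(G)$. Put $b_i=\rho g_i(z)+\eta$ and
$$Q'=\{v\in Q:\ g_i(v)\le b_i\text{ for all }i\}.$$
The point $z$ lies in $Q'$, so it is the expectation of a random vertex $v$ of $Q'$. Markov's inequality gives
$$\Pr\bigl(g_i(v)=b_i\bigr)\le g_i(z)/b_i<1/\rho.$$
Hence there is a vertex $v$ of $Q'$ at which the number $e$ of binding constraints $g_i\le b_i$ is less than $t/\rho$.

Let $G$ be the smallest face of $Q$ containing $v$. If $\dim G>e$, some nonzero direction parallel to $G$ leaves all $e$ binding functions constant. Since $v$ is in the relative interior of $G$, we could move both ways in this direction within $Q'$. This is impossible at a vertex. So $\dim G\le e\le\lceil t/\rho\rceil-1$. Finally, $v\in G$ shows that $\eta(G)\le\eta$, and our choice of $\eta$ forces $\eta(G)\le0$. ■

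If the data are rational and $Q$ is given by inequalities, $z'$ can be computed in polynomial time. Every $\eta(G)$ is the value of a linear program of polynomial size, so an $\eta$ of polynomial bit length suffices. A rational point of a rational polytope can be written as a convex combination of vertices in polynomial time (Grötschel et al., 1988). We inspect these vertices to find $G$, and then solve the program defining $\eta(G)$.

Let $d$ be the *nonnegative rank* of $P$: the least number such that $P=U\Lambda$ with nonnegative matrices $U$ of size $m\times d$ and $\Lambda$ of size $d\times n$. We have $r\le d\le\min\{m,n\}$. Rescale the factors so that the columns of $U$ sum to 1. Then the columns of $\Lambda$ do so as well. Consequently, every $s_i$ is a convex combination of the functions
$$\sigma_l(Y)=\sum_ku_{kl}y_k,\qquad l=1,\dots,d.$$

**Theorem 5** *For every instance and every $\rho\ge1$, there is a feasible strategy of size at most $\rho s^*$ with at most*
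$$n+\lceil d/\rho\rceil-1\ \le\ n+\lceil\min\{m,n\}/\rho\rceil-1$$
*fractional entries.*

**Proof** Apply Lemma 4 to $K$, an optimal $Y^*\in K$, and $\sigma_1,\dots,\sigma_d$. The resulting $Y$ satisfies $s_i(Y)\le\rho s_i(Y^*)$ for all $i$. By (2), its excess is at most $\lceil d/\rho\rceil-1$. ■

When many hypotheses are selected, an additive guarantee is more useful. The losses in the next theorem are smaller than the largest weight of a single hypothesis, however large $s^*$ is.

**Theorem 6** *Let $0\le\delta<1$ and $h=\lfloor1/(1-\delta)\rfloor$. Every instance has a feasible strategy of size at most $s^*+\delta W$ whose excess is at most the smallest of*
$$\text{(a)}\ \ \lceil(1-\delta)m\rceil-1,\qquad\text{(b)}\ \ \left\lfloor\frac{r-1}{h}\right\rfloor,\qquad\text{(c)}\ \ \left\lceil\frac d{1+\delta}\right\rceil-1.$$

**Proof** Let $Y^*$ be a reduced optimal strategy. It suffices to achieve each bound separately.

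*Bounds (a) and (b).* Fix a component $C$ of $B(Y^*)$ with $t$ rows. We will change only entries on its edges, raise no load by more than $\delta W$, and leave its columns with total excess at most $\lceil(1-\delta)t\rceil-1$.

For each row $k$ of $C$, put
$$g_k(Y)=y_k-y_k^*+(1-\delta)W.$$
Let $Q$ consist of those $Y\in K$ that agree with $Y^*$ outside the edges of $C$ and satisfy all inequalities $g_k(Y)\ge0$. Apply Lemma 4 with $z=Y^*$ and $\rho=1/(1-\delta)$. We obtain $Y\in Q$ with $g_k(Y)\le W$, that is, $y_k\le y_k^*+\delta W$. The smallest face of $Q$ containing $Y$ has some dimension $e\le\lceil(1-\delta)t\rceil-1$.

The added inequalities $g_k\ge0$ may be responsible for further fractional entries, which we now remove. Let $S$ be the set of edges of $C$ on which $Y$ is fractional. The directions of the face just mentioned are the matrices $\Delta$ supported on $S$ that solve
$$\sum_kp_{kj}\Delta_{kj}=0\quad\text{for every column }j\text{ of }C,$$
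$$\sum_jw_j\Delta_{kj}=0\quad\text{for every row }k\text{ of }C\text{ with }g_k(Y)=0.$$
The coefficient matrix of this system has rank $|S|-e$. Take a nonsingular square submatrix of that order and a nonzero term in the expansion of its determinant. This term assigns all but $e$ positions of $S$ to distinct equations, each position to the equation of its own row or of its own column.

Raise to 1 every entry that is assigned to a row. This preserves (1). In an affected row only one entry changes, and the load was $y^*_k-(1-\delta)W$. The new load is therefore at most $y_k^*+\delta W$. The remaining fractional entries in $C$ are the $e$ unassigned ones and at most one more per column. So the columns of $C$ have total excess at most $e$.

Different components share no rows or columns, so we can make these changes in all of them. The result is feasible, has size at most $s^*+\delta W$, and has excess at most
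$$\sum_C\bigl(\lceil(1-\delta)t_C\rceil-1\bigr).$$
Since $\sum_Ct_C\le m$, this integer is less than $(1-\delta)m$, which proves (a). Since $1-\delta\le1/h$, each summand is at most $\lceil t_C/h\rceil-1=\lfloor(t_C-1)/h\rfloor$. Lemma 2 now gives (b).

*Bound (c).* Root every tree of $B(Y^*)$ at a row. Let $L$ be the matrix whose entry $(k,j)$ is the minimum of $y_{kj}$ over the face $F=F(Y^*)$. This face is a product over the columns. So there is a $Z\in F$ that, in every column of the forest, attains this minimum in the parent row of the column.

The matrix $Z-L$ has entries in $[0,1]$, and it can be nonzero only on edges joining a row to its parent column. Each row has at most one such edge. Hence all loads of $Z-L$ are at most $W$.

The functions $g_l(Y)=\sigma_l(Y-L)$ are nonnegative on $F$, and $g_l(Z)\le W$. Apply Lemma 4 to $F$ with
$$z=\frac{Y^*+\delta Z}{1+\delta},\qquad\rho=1+\delta.$$
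Faces of $F$ are faces of $K$, so by (2) the resulting $Y$ has excess at most $\lceil d/(1+\delta)\rceil-1$. It satisfies $g_l(Y)\le g_l(Y^*)+\delta g_l(Z)$. Thus $\sigma_l(Y)\le\sigma_l(Y^*)+\delta W$ for all $l$, and $s(Y)\le s^*+\delta W$. ■

For rational data, the strategies in Theorems 5 and 6 can be found in polynomial time, provided that $d$ is replaced by the inner dimension of a known nonnegative factorization. The trivial factorizations always give $\min\{m,n\}$.

By (b), a loss of $W/2$ already halves the bound on the excess. Taking $\delta=1-1/r$ removes the excess altogether.

**Corollary 7** *Every instance has a feasible strategy of size at most $s^*+(1-1/r)W$ with at most one fractional entry for each hypothesis.*

We turn to lower bounds.

**Theorem 8** *Let $1\le t\le\min\{m,n-1\}$, $\rho\ge1$ and $0\le\delta<1$. Each of the following statements holds for some $m\times n$ instance with unit weights and $r=d=t$.*

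*(i) Every feasible strategy of size at most $\rho s^*$ has at least $n+\lceil t/\rho\rceil-1$ fractional entries.*

*(ii) Every feasible strategy of size at most $s^*+\delta$ has at least $n+\lceil(1-\delta)t\rceil-1$ fractional entries.*

**Proof** We use star instances with $t$ rows and a sufficiently small $\beta$. They have $r=d=t$. In both cases the permitted size will be less than 1. Then, by (3), all positive entries are fractional. Each of the first $n-1$ columns has a positive entry, so it remains to count the positive entries in column $n$. Their sum is at least $t\alpha$.

For (i), let $\alpha=1/(3\rho)$ and $\beta\le\alpha$. The permitted size is $\rho(\alpha+\beta)\le2/3$, and no entry exceeds it. Column $n$ therefore has at least $t\alpha/(\rho(\alpha+\beta))$ positive entries. For small $\beta$, this is greater than $\lceil t/\rho\rceil-1$.

For (ii), let $\alpha=1-\delta-2\beta$. The permitted size is $1-\beta$. Column $n$ has at least $t\alpha=t(1-\delta-2\beta)$ positive entries. For small $\beta$, this is greater than $\lceil(1-\delta)t\rceil-1$. ■

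Taking $t=\min\{m,n-1\}$ shows that the bound of Theorem 5 in terms of $m$ and $n$ is exact for $m<n$, and at most one too large for $m\ge n$. Bound (a) of Theorem 6 is exact for $m<n$, and at most one too large for $m=n$. Taking $t=r<n$ shows that bound (b) is exact at $\delta=1-1/h$, and that the constant in Corollary 7 cannot be lowered for these ranks. These statements concern the worst case over all error bounds; the instances in the proof have some $\varepsilon_j$ close to 1.

For losses of $W$ or more, the answer is simple and independent of $m$.

**Proposition 9** *For $\delta\ge1$, the worst-case number of fractional entries needed for size at most $s^*+\delta W$ is $\max\{n-\lfloor\delta\rfloor,0\}$.*

**Proof** Take a reduced optimal strategy. We may assume that it has a fractional entry. Root its trees at rows, and raise to 1 all entries joining a row to its parent column. Also raise to 1 one fractional entry in one root row. Every load grows by at most $W$, and at most $n-1$ fractional entries remain. Raise $\lfloor\delta\rfloor-1$ more of them to 1, or all of them if there are fewer. The total loss is at most $\lfloor\delta\rfloor W$.

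Conversely, take one row, unit weights, and $c_j=\beta$ for all $j$, where $\beta>0$ and $n\beta+\delta<\lfloor\delta\rfloor+1$. Then $s^*=n\beta$. A feasible strategy of the permitted size has no entry 0 and at most $\lfloor\delta\rfloor$ entries 1. ■

## 5. Is the Problem Easier than a Matrix Game?

The program looks special, because one matrix $P$ governs both the errors and the sizes. Nevertheless, it contains every matrix game. To *solve* the game with an $M\times N$ matrix $G$ means to find a probability vector $z$ that minimizes $\max_i\sum_kz_kG_{ki}$. Repeating rows does not change the game, so for fixed $\varepsilon$ the condition on $M$ below is harmless.

**Theorem 10** *Let $0<\varepsilon<1$ and $M\ge1/(1-\varepsilon)$. From any $M\times N$ matrix $G$ one can construct, in $O(MN)$ arithmetic operations and comparisons, an instance with $M+4$ observations, $2N+1$ hypotheses, unit weights and common error bound $\varepsilon$, such that $M$ specified entries of every optimal strategy solve the game $G$.*

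**Proof** After an increasing affine transformation, all entries of $G$ lie in $[2,3]$. Let $v\ge2$ be the value of the game. Put $\tau=\varepsilon/(M-1)$ and $\gamma=\varepsilon/(6M)$. The observations are the *game rows* $1,\dots,M$ and four more rows $R_0,R_1,R_2,R_3$.

Hypothesis $H_0$ gives probability $\tau$ to each game row and $1-M\tau\ge0$ to $R_0$. Its error constraint implies
$$\sum_{k=1}^My_{k0}\ge1,\tag{4}$$
and is equivalent to (4) if $H_0$ is always selected on $R_0$.

For $1\le i\le N$ and $l\in\{1,2\}$ there is a *test hypothesis* $H_{(i,l)}$. It gives probability $1-\varepsilon$ to its *home row* $R_l$, probability $\gamma G_{ki}$ to game row $k$, and the remainder to $R_3$. The remainder lies in $[\varepsilon/2,2\varepsilon/3]$. So on each game row and on $R_3$, the probabilities under any two test hypotheses are positive and differ by a factor of at most $3/2$.

Let $z$ solve the game. Select each test hypothesis exactly on its home row. Select $H_0$ on $R_0$, and with probability $z_k$ on game row $k$. This strategy is feasible. Its size is $1-\varepsilon$ for target $H_0$, and $(1-\varepsilon)N+\gamma\sum_kz_kG_{ki}$ for target $H_{(i,l)}$. Hence
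$$s^*\le(1-\varepsilon)N+\gamma v.\tag{5}$$

By the minimax theorem, some probability vector $q$ satisfies $(Gq)_k\ge v$ for all $k$. Give $H_{(i,l)}$ the prior probability $q_i/2$, and let $\mu$ be the resulting distribution of the observation. Every feasible $Y$ satisfies
$$s(Y)\ge\sum_j\sum_k\mu_ky_{kj},\tag{6}$$
where the sums run over all hypotheses and all rows.

For a test hypothesis $j$, we have $\mu_k\ge p_{kj}/2$ in every row. The inequality is strict except on $R_0$ and on the home row. By (1), column $j$ contributes at least $(1-\varepsilon)/2$ to (6). Equality forces the column to vanish outside these two rows, and then (1) forces its home entry to be 1.

On game rows we have $\mu_k=\gamma(Gq)_k\ge\gamma v$. So column 0 contributes at least $\gamma v$, and equality requires equality in (4).

These lower bounds add up to the right side of (5). An optimal $Y$ therefore attains each of them. In particular, $(y_{10},\dots,y_{M0})$ is a probability vector, and $R_1$ has load at least $N$. For every $i$ we conclude that
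$$(1-\varepsilon)N+\gamma\sum_{k=1}^My_{k0}G_{ki}\le s_{(i,1)}(Y)\le(1-\varepsilon)N+\gamma v.$$
Thus $(y_{10},\dots,y_{M0})$ solves the game. ■

An exact selection algorithm using $T(m,n)$ operations would thus solve these games in $T(M+4,2N+1)+O(MN)$ operations. Linear programming in turn has a strongly polynomial reduction to matrix games (Adler, 2013; Adler and von Stengel, 2026). Hence the combinatorial algorithm sought by Bergkvist et al. would yield an algorithm for all linear programs, even if it handled only unit weights and one fixed error bound. This does not exclude savings over a generic solver applied directly to the $mn$ variables.

## 6. Closing Note: Look-up Tables and a Remaining Gap

In applications a strategy is stored as a table, and a user may insist that it contain no random decisions. Start from the strategy of Corollary 7 and set its fractional entries to 0. The resulting table is deterministic and has size at most $s^*+(1-1/r)W$. Since at most one entry changes in each column, its error probability for $H_j$ is at most $\varepsilon_j+\max_kp_{kj}$. The increase is small when no single observation has large probability.

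We have not determined the whole additive trade-off for $m>n$. It is exact for $\delta=0$ and $\delta\ge1$, and known to within one variable for $\delta=1/2,2/3,3/4,\dots$. For the other $\delta$, the worst-case number of fractional variables is at least $n+\lceil(1-\delta)(n-1)\rceil-1$, while Theorem 6 may give a larger upper bound. Whether this lower bound is always correct up to an additive constant remains open.

## References

I. Adler. The equivalence of linear programs and zero-sum games. *International Journal of Game Theory*, 42:165–177, 2013.

I. Adler and B. von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.

A. Bergkvist, P. Damaschke, and M. Lüthi. Linear programs for hypotheses selection in probabilistic inference models. *Journal of Machine Learning Research*, 7:1339–1355, 2006.

O. Braun and G. Schmidt. Parallel processor scheduling with limited number of preemptions. *SIAM Journal on Computing*, 32:671–680, 2003.

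B. Bryan, H. B. McMahan, C. M. Schafer, and J. Schneider. Efficiently computing minimax expected-size confidence regions. In *Proceedings of the 24th International Conference on Machine Learning*, 2007.

S. N. Evans, B. B. Hansen, and P. B. Stark. Minimax expected measure confidence sets for restricted location parameters. *Bernoulli*, 11:571–590, 2005.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming*, 46:259–271, 1990.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association*, 114:223–234, 2019.

C. M. Schafer and P. B. Stark. Constructing confidence regions of optimal expected size. *Journal of the American Statistical Association*, 104:1080–1089, 2009.

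E. V. Shchepin and N. Vakhania. An optimal rounding gives a better approximation for scheduling unrelated machines. *Operations Research Letters*, 33:127–133, 2005.

R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37:25–38, 1969.
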